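# The Price of Ignoring Forecast Evolution: A square-root law for energy storage

Claude

*Autonomous unpublished manuscript*

## Abstract

A storage operator may know the exact distribution of future wind in every period and still not know how that distribution will be revised. We determine how much this ignorance can cost. Suppose that the optimal policy has normalized regret at most $\varepsilon$ against perfect hindsight. We show that the best worst-case regret of a policy that does not model the evolution of forecasts is $\Theta(\sqrt\varepsilon)$. The upper bound is attained by a new balancing policy and holds for every horizon, every capacity and arbitrary dependence among wind, loads, prices and forecasts. A scenario-based variant needs no knowledge of $\varepsilon$ and loses a logarithmic factor. The two standard stochastic lookaheads do much worse. Re-solving a dynamic program with a frozen forecast can have constant regret as $\varepsilon\to0$, and re-solving a two-stage program can have regret of order $1/\log(1/\varepsilon)$. On the instances that give our lower bound, a deterministic lookahead with tuned forecast multipliers is exactly optimal.

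## 1 Introduction

Wind forecasts are reissued many times before the energy arrives. Whether a battery should be filled now depends both on the wind and on how soon the operator will learn more about it. Two forecasters can agree on every probability today, although one will give early warning of a storm and the other of a calm.

Ghadimi and Powell (2022) argue that overlooking these revisions is a serious modeling error. They tune a deterministic lookahead in a simulator that contains the revisions, and show numerically that it beats the untuned lookahead. Their argument raises a question which, to our knowledge, has not been asked: *how large is the error?* If a policy is given the correct probabilistic forecast in every period, but no model of how forecasts evolve, how much must it lose?

Earlier work falls into three groups. The first builds explicit models of forecast evolution (Heath and Jackson, 1994; Tankov and Tinsi, 2024) or tunes policies against them (Perkins and Powell, 2017). The second gives inventory policies that use only the current distribution of demand and cost at most twice the optimum (Levi et al., 2007, 2008; Truong, 2014). These guarantees concern total cost and exclude the speculative motive for holding stock, which is the purpose of a battery.

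The third group studies policies built from hindsight solutions. The general bounds there involve the error of hindsight at states that the optimal policy need not visit (Mercier and Van Hentenryck, 2007; Vera and Banerjee, 2021; Sinclair et al., 2023; Besbes et al., 2025). The closest result for storage is that of Anunrojwong et al. (2026), who obtain near-optimal regret rates for the two-stage lookahead under several families of i.i.d. prices. We know of no earlier guarantee for such policies that depends on the forecast process only through the optimal regret.

This paper has three main results. First, we establish a square-root law. If the normalized optimal regret is at most $\varepsilon\le1/1080$, the best guarantee available without a model of forecast evolution lies between $\sqrt\varepsilon/22$ and $4\sqrt\varepsilon+5\varepsilon$. Second, we give a polynomial-time policy that attains this rate up to a logarithm, without knowing $\varepsilon$, whenever it has at least $1/\varepsilon$ scenarios per decision. Third, we show that neither standard stochastic lookahead has a guarantee that is any positive power of $\varepsilon$.

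Sections 2 and 3 describe the forecasts and the storage model. Section 4 introduces the policies and Section 5 proves the upper bounds. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Rolling Forecasts

Let $\xi=(\xi_0,\dots,\xi_T)$ be the path of exogenous quantities, defined on a standard Borel probability space. Let $(\mathcal F_t)$ be the operator's filtration, to which $\xi$ is adapted. The *probabilistic forecast* $\nu_t$ is the conditional law of the whole path given $\mathcal F_t$. The point forecast of the wind $E_{t'}$ is $f_{t,t'}=\mathbb E[E_{t'}\mid\mathcal F_t]$.

The law $\nu_t$ does not determine the law of $\nu_{t+1}$. With independent Gaussian revisions, for instance, $\nu_t$ gives the covariance of the sum of all remaining revisions. It does not say how that sum is divided among the coming periods.

We call a policy **blind** if its decision at time $t$ depends only on the constants of the model, on $\nu_0,\dots,\nu_t$, and on independent randomization. A blind policy sees the past, has a perfect probabilistic forecast and may compute without limit. The optimal policy knows, in addition, the law of future forecasts.

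## 3 Energy Storage Model

We use the model of Ghadimi and Powell (2022), and allow loads and prices to be random as well.

**The state variables.** These are the storage level $R_t\in[0,B]$ and the information $\mathcal F_t$.

**The decision variables.** Nonnegative flows connect wind ($w$), grid ($g$), storage ($r$) and demand ($d$). With efficiencies $\beta^c,\beta^d\in(0,1)$, they satisfy
$$x^{wd}+\beta^dx^{rd}+x^{gd}\le D_t,\qquad x^{wr}+x^{wd}\le E_t,$$
$$x^{wr}+x^{gr}\le\gamma^c,\qquad x^{rd}+x^{rg}\le\min(R_t,\gamma^d).$$

**The exogenous information.** We have $\xi_t=(E_t,D_t,P^g_t,P^m_t)$, the wind, load, grid price and market price. We assume $E_t,D_t\ge0$ and $0\le P^g_t\le\beta^cP$ for a constant $P$. The penalty $C^P$ for unmet load satisfies $C^P+P^m_t\ge0$.

**The transition function.** The next level is $R_{t+1}=R_t-x^{rd}-x^{rg}+\beta^c(x^{wr}+x^{gr})$, which may not exceed $B$.

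**The objective function.** We minimize the expected sum of
$$C^PD_t-(C^P+P^m_t)(x^{wd}+\beta^dx^{rd}+x^{gd})-P^g_t(\beta^dx^{rg}-x^{gr}-x^{gd}).$$

This model has a one-dimensional form. The flow $x^{rd}$ can be replaced, at no cost, by an equal sale to the grid and a purchase of $\beta^dx^{rd}$ for the load. Put $Q_t=\min(P^g_t,C^P+P^m_t)$. After optimizing $x^{gd}$ and dropping a term that no decision affects, the cost becomes $-Q_tx^{wd}+P^g_tx^{gr}-\beta^dP^g_tx^{rg}$.

Each period therefore splits into a discharging step, with marginal price $\beta^dP^g_t$, followed by a charging step. Charging is free for the first $\beta^c(E_t-D_t)^+$ stored units, costs $Q_t/\beta^c$ for the next $\beta^c\min(E_t,D_t)$, and costs $P^g_t/\beta^c$ thereafter.

It is thus enough to treat the following problem. At each step $n=1,\dots,N$, an $\mathcal F_n$-measurable convex cost $c_n$ is revealed, with $c_n(0)=0$ and slopes in $[0,P]$. Its domain is a fixed interval $[l_n,u_n]\ni0$. Starting from a given $y_0$, a policy $y$ chooses adapted levels $y_n\in A_n(y_{n-1})$, where
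$$A_n(x)=[x+l_n,x+u_n]\cap[0,B],$$
and pays $\sum_nc_n(y_n-y_{n-1})$. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$.

The regret $\operatorname{Reg}(y)$ is the expected cost of $y$ minus the expected optimal cost in hindsight. Define
$$r=\inf_y\operatorname{Reg}(y),\qquad \Gamma=\sum_n(u_n-l_n).$$
In the storage model $\Gamma=(T+1)(\gamma^d+\beta^c\gamma^c)$. This is power multiplied by elapsed time, so it does not grow when the periods are made shorter. Every regret lies in $[0,P\Gamma]$, and we *normalize* it by dividing by $P\Gamma$. Our object of study is
$$\Phi(\varepsilon)=\inf_{\text{blind policies}}\ \sup_{\text{instances with }r\le\varepsilon P\Gamma}\ \frac{\operatorname{Reg}}{P\Gamma}.$$

## 4 Designing Policies

### 4.1 Three lookahead policies

The *frozen-forecast lookahead* solves, in each period, the dynamic program in which $\xi$ has law $\nu_t$ and only the realized values of $\xi$ will be observed. It implements the first decision.

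The *two-stage lookahead* minimizes the current cost plus the expected hindsight cost-to-go. Both of these policies are blind.

The *lookup-table policy* of Ghadimi and Powell solves a deterministic lookahead in which the wind at $t'>t$ is replaced by $\theta_{t'-t}f_{t,t'}$. Information about forecast evolution enters this policy when $\theta$ is tuned in the simulator.

### 4.2 Balancing policies

A *curve* is a bounded, nonincreasing, right-continuous function $\phi$ on $[0,B)$. It represents a marginal value of stored energy. We extend it by $+\infty$ below $0$ and by $-\infty$ from $B$ onward. Fix a step, drop its index, and define
$$W_\phi(g)=-\int_0^g\phi,\qquad \widetilde W_\phi(x)=\min_{g\in A(x)}\{c(g-x)+W_\phi(g)\},\qquad S\phi=-\widetilde W_\phi',$$
using the right derivative. The hindsight marginal values are the random curves $\Lambda_N=0$ and $\Lambda_{n-1}=S_n\Lambda_n$.

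Given the current level $x$, write $p(g)=c'(g-x)$. Since $p-\phi$ is nondecreasing, the loss from moving to $Y$, as judged by $\phi$, is
$$\begin{aligned}L_\phi(x,Y)&:=c(Y-x)+W_\phi(Y)-\widetilde W_\phi(x)\\&=\int_{A(x),\,g<Y}(p-\phi)^+\,dg+\int_{A(x),\,g>Y}(\phi-p)^+\,dg.\end{aligned}\tag{1}$$
Telescoping the hindsight costs gives the compensated-coupling identity of Vera and Banerjee (2021):
$$\operatorname{Reg}(y)=\mathbb E\sum_nL_{\Lambda_n}(y_{n-1},y_n).\tag{2}$$

At step $n$, a *balancing policy* chooses two $\mathcal F_n$-measurable curves whose difference $w=\phi^+-\phi^-$ is at least a constant $2\eta>0$. It moves from $x$ to the level $X=X_n(x)$ at which
$$L_{\phi^-}(x,X)=L_{\phi^+}(x,X).\tag{3}$$
Equating two opposing losses is the idea of Levi et al. (2007). Here we apply it to two valuations of stored energy, chosen so that we can control the derivative of the policy's own cost-to-go.

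## 5 The Balancing Algorithms

The reflection $(g,z,s)\mapsto(B-g,-z,P-s)$ of levels, increments and prices exchanges the roles of $\phi^-$ and $\phi^+$. We therefore prove only one of each pair of mirrored one-step statements.

We also use the following fact (Serrin and Varberg, 1969). If $f$ is Lipschitz on an interval, then $f'=0$ almost everywhere on the preimage of any null set. Consequently $(F\circ f)'=F'(f)f'$ almost everywhere for Lipschitz $F$, where the product is read as zero when $f'=0$.

Our first lemma is a level-set form of the classical rule for differentiating an infimal convolution.

**Lemma 5.1.** *Let $\zeta(s)$ be the largest minimizer of $c(z)-sz$ on $[l,u]$. For $x\in[0,B)$ and $s\in\mathbb R$,*
$$S\phi(x)>s\iff\phi(x+\zeta(s))>s.\tag{4}$$
*Hence $S$ preserves order. If $\phi$ takes values in a closed interval containing $[0,P]$, or in a finite set containing all slopes of $c$, then so does $S\phi$.*

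*Proof.* Let $k$ be the smallest minimizer of $W_\phi(g)+sg$ on $[0,B]$, so that $\phi(g)>s$ exactly when $g<k$. On $[-u,B-l]$, the convex function
$$\widetilde W_\phi(x)+sx=\min_{g-z=x}\{W_\phi(g)+sg+c(z)-sz\}$$
has smallest minimizer $k-\zeta(s)$. This proves (4). The claim about intervals follows because $\zeta(s)=u\ge0$ for $s\ge P$ and $\zeta(s)=l\le0$ for $s<0$. For a finite set, the right side of (4) can change with $s$ only at points of that set. ∎

**Lemma 5.2.** *Equation (3) has a unique solution $X(x)\in A(x)$, with the following properties.*

a) *Almost everywhere in $A(x)$, we have $p\ge\phi^-$ above $X$ and $p\le\phi^+$ below $X$. For $Y\in A(x)$ with $Y\ge X$,*
$$\int_X^Yw=L_{\phi^-}(x,Y)-L_{\phi^+}(x,Y)\le\int_{A(x),\,g<Y}(p-\phi^-)^+.\tag{5}$$

b) *$X$ is Lipschitz. For almost every $x$, its derivative $\lambda$ lies in $[0,1]$ and*
$$\lambda\,w(X)=S\phi^+(x)-S\phi^-(x).\tag{6}$$
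*If $\lambda<1$, then $S\phi^-(x)\le p(X)\le S\phi^+(x)$. If $\lambda>0$, then $\phi^-(X)\le S\phi^-(x)\le S\phi^+(x)\le\phi^+(X)$.*

*Proof.* Let $g^\pm$ be a zero of $L_{\phi^\pm}(x,\cdot)$. The difference $L_{\phi^-}-L_{\phi^+}$ has derivative $w>0$ in $Y$. It is nonpositive at $g^-$ and nonnegative at $g^+$. So $X$ exists, is unique and lies in $[g^-,g^+]$. Together with (1), this proves a).

Equation (3) can be written as $\int_0^Xw=\widetilde W_{\phi^-}(x)-\widetilde W_{\phi^+}(x)$. The right side is Lipschitz, with derivative $S\phi^+-S\phi^-\ge0$. Since $w\ge2\eta$, the map $X$ is Lipschitz and nondecreasing, and (6) follows by the chain rule.

Discard a null set of $x$. We may then assume that $\widetilde W_{\phi^\pm}$ are differentiable at $x$. If $\lambda\ne0$, we may assume that $X$ is an interior continuity point of $\phi^\pm$. If $\lambda\ne1$, we may assume that $X-x$ is an interior point at which $c$ is differentiable.

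Put $s=S\phi^+(x)$. Then $x$ minimizes $\widetilde W_{\phi^+}(x)+sx$. By the display in the proof of Lemma 5.1, $g^+$ minimizes $W_{\phi^+}(g)+sg$ and $g^+-x$ minimizes $c(z)-sz$. As $X\le g^+$, we obtain $\phi^+(X)\ge s$ when $\lambda\neq0$ and $p(X)\le s$ when $\lambda\ne1$. The inequalities for $\phi^-$ are the mirror images. Finally, (6) now gives $\lambda\le1$. ∎

Equation (6) drives the analysis. If the two valuations spread apart during a step, the policy contracts nearby storage levels by the same factor.

**Lemma 5.3.** *Let $J_n(g)$ be the conditional expected cost, given $\mathcal F_n$, of running a balancing policy on steps $n+1,\dots,N$ from level $g$. Put $\mu_n=-J_n'$. Almost everywhere, $\mu_N=0$ and*
$$\mu_{n-1}=\mathbb E_{n-1}\tilde\mu_n,\qquad\tilde\mu_n(x)=(1-\lambda)p(X)+\lambda\mu_n(X)\in[0,P].\tag{7}$$
*For every policy $y$, the regret of the balancing policy satisfies*
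$$\operatorname{Reg}-\operatorname{Reg}(y)=\mathbb E\sum_n\int_{X_n(y_{n-1})}^{y_n}\big(\mu_n(g)-c_n'(g-y_{n-1})\big)\,dg.\tag{8}$$

*Proof.* Let $\tilde J_n(x)=c_n(X_n(x)-x)+J_n(X_n(x))$, so that $J_{n-1}=\mathbb E_{n-1}\tilde J_n$. Backward induction, the chain rule and Fubini's theorem show that these functions are $P$-Lipschitz and give (7). The $n$-th integral in (8) equals $\tilde J_n(y_{n-1})-c_n(y_n-y_{n-1})-J_n(y_n)$, and the expectations telescope. ∎

Identity (8) is the usual performance-difference formula (Kakade and Langford, 2002). We apply it first to curves centered at the median of the hindsight values. Using the median is a form of scenario voting, as in Bent and Van Hentenryck (2004).

> **Algorithm 1: Median balancing**
>
> Input: an integer $K\ge1$, $\delta=P/K$ and $\eta\in(0,\delta/2)$. All slopes are assumed to lie in $G=\{0,\delta,\dots,P\}$. For $n=1,\dots,N$:
>
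> 1. Let $M(g)=\min\{s:\mathbb P_n(\Lambda_n(g)>s)\le1/2\}$.
> 2. Let $\tau^+(g)=\mathbb P_n(\Lambda_n(g)>M(g))$ and $\tau^-(g)=\mathbb P_n(\Lambda_n(g)<M(g))$.
> 3. Move according to (3), with $\phi^\pm=M\pm(\delta\tau^\pm+\eta)$.

By Lemma 5.1, $\Lambda_n$ and $M$ take values in $G$. Where $M$ is constant, $\tau^+$ is nonincreasing and $\tau^-$ is nondecreasing. Since $\tau^\pm\le1/2$ and $M$ drops by at least $\delta$ at each jump, the $\phi^\pm$ are curves. They satisfy $|\phi^\pm-M|<\delta$ and depend only on $\nu_n$, so the policy is blind.

**Theorem 5.1.** *If all slopes lie in $G$, then Algorithm 1 satisfies $\operatorname{Reg}\le(1+4K)r+2K\eta\Gamma$.*

*Proof.* We first show by backward induction that, almost everywhere and for all $s\in G$,
$$|\mu_n(g)-s|\le2K\big(\delta\,\mathbb P_n(\Lambda_n(g)\ne s)+2\eta\big).\tag{9}$$
This holds for $n=N$, since $\mu_N=\Lambda_N=0$. Assume it for $n$. Taking $s=M(g)$ gives
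$$|\mu_n-M|\le2Kw.\tag{10}$$
Fix $x$ and $s\in G$. Let $\alpha^+=\mathbb P_n(\Lambda_{n-1}(x)>s)$ and $\alpha^-=\mathbb P_n(\Lambda_{n-1}(x)<s)$. By (7), it suffices to prove
$$|\tilde\mu_n(x)-s|\le2K\big(\delta(\alpha^++\alpha^-)+2\eta\big)\tag{11}$$
and apply $\mathbb E_{n-1}$. If $\alpha^++\alpha^-\ge1/2$, the right side exceeds $P$ and there is nothing to prove. Otherwise, we claim that
$$s-\delta\alpha^--\eta\le S\phi^-(x)\le s\le S\phi^+(x)\le s+\delta\alpha^++\eta.\tag{12}$$

The function $\zeta$ is $\mathcal F_n$-measurable, so (4) shows that $SM(x)$ is the conditional median of $\Lambda_{n-1}(x)$. This median is $s$. Since $S$ preserves order, the two inner inequalities follow.

For the last inequality, put $v=s+\delta\alpha^++\eta$ and $g=x+\zeta(s)$. By (4), $\mathbb P_n(\Lambda_n(g)>s)=\alpha^+<1/2$. Hence $M(g)\le s$ and $\phi^+(g)\le v$. As $\zeta(v)\ge\zeta(s)$, (4) gives $S\phi^+(x)\le v$.

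For the first inequality, put $v=s-\delta\alpha^--\eta$ and $g=x+\zeta(s-\delta)$. Now $\mathbb P_n(\Lambda_n(g)<s)=\alpha^-$, so $M(g)\ge s$ and $\phi^-(g)\ge v$. Every $v'<v$ has $\zeta(v')\le\zeta(s-\delta)$, because no slope lies in $(s-\delta,s)$. Thus $S\phi^-(x)>v'$, which completes the proof of (12).

We now apply Lemma 5.2b. If $\lambda<1$, the grid point $p(X)$ is at distance less than $\delta$ from $s$, so $p(X)=s$. If $\lambda>0$, then $s\in[\phi^-(X),\phi^+(X)]$, so $M(X)=s$. Therefore (7), (10) and (6) give
$$|\tilde\mu_n(x)-s|=\lambda|\mu_n(X)-s|\le2K\lambda w(X)=2K\big(S\phi^+(x)-S\phi^-(x)\big).$$
With (12), this proves (11) and hence (9).

Next, let $y$ be any policy, and consider a term of (8) with $x=y_{n-1}$ and $Y=y_n\ge X$. On $(X,Y)$ we have $p\ge\phi^-$, and hence $p\ge M$. By (10) and (5),
$$\int_X^Y(\mu_n-p)\le2K\int_X^Yw\le2K\int_{A(x),\,g<Y}(p-\phi^-)^+.$$
Where $p<M$, the last integrand vanishes. Where $p\ge M$, we have $\mathbb E_n(p-\Lambda_n)^+\ge\frac12(p-M)+\delta\tau^-$. In both cases
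$$(p-\phi^-)^+\le2\,\mathbb E_n(p-\Lambda_n)^++\eta.$$
By (1), the term is at most $4K\,\mathbb E_nL_{\Lambda_n}(x,Y)+2K\eta(u_n-l_n)$. The case $Y<X$ is the mirror image. Summing, using (2) and taking the infimum over $y$ completes the proof. ∎

Arbitrary prices are handled by rounding to a randomly shifted grid. This works because the rounding leaves the regret of every fixed policy unchanged on average.

**Corollary 5.1.** *For each integer $K\ge1$, there is a blind policy that satisfies*
$$\operatorname{Reg}\le(1+4K)r+P\Gamma/K$$
*on every instance. Consequently, $\Phi(\varepsilon)\le4\sqrt\varepsilon+5\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Draw $U$ once, uniformly from $(0,\delta)$, and define
$$h(s)=\delta\,\#\{0\le j<K:\ U+j\delta<s\}.$$
On $[0,P]$, this map is nondecreasing, $\mathbb Eh(s)=s$ and $|h(s)-s|\le\max(U,\delta-U)$. Run Algorithm 1 with $\eta=\delta/(8K)$ on the costs $\bar c_n(z)=\int_0^zh(c_n')$. Bars will refer to this rounded instance.

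For $0\le j<K$ we have $\bar\zeta(j\delta)=\zeta(U+j\delta)$. Induction using (4) therefore gives $\bar\Lambda_n=h(\Lambda_n)$. Monotonicity of $h$ implies $\mathbb E(h(a)-h(b))^+=(a-b)^+$. By (1) and (2), every policy $y$ that is independent of $U$ satisfies
$$\mathbb E_U\,\overline{\operatorname{Reg}}(y)=\operatorname{Reg}(y).$$
By Theorem 5.1, our expected rounded cost exceeds that of $y$ by at most $4K\operatorname{Reg}(y)+\delta\Gamma/4$. Returning to the true costs changes this difference by at most $\Gamma\,\mathbb E\max(U,\delta-U)=3\delta\Gamma/4$. This proves the first claim. For the second, take $K=\lceil1/(2\sqrt\varepsilon)\rceil$. ∎

Corollary 5.1 uses exact probabilities and a grid chosen for the target $\varepsilon$. The next algorithm needs neither. For a random variable $\Lambda\in[0,P]$, define
$$v_n^+(\Lambda)=\inf_{0\le s\le P}\{s+P\,\mathbb P_n(\Lambda>s)\},\qquad v_n^-(\Lambda)=\sup_{0\le s\le P}\{s-P\,\mathbb P_n(\Lambda<s)\}.$$
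Then $0\le v_n^-\le\mathbb E_n\Lambda\le v_n^+\le P$. Both quantities are monotone in $\Lambda$ and continuous under convergence in $\mathbb P_n$-probability. Hence $v_n^\pm(\Lambda_n(\cdot))$ are curves.

> **Algorithm 2: Scenario balancing**
>
> Input: a number of scenarios $m$. Set $\eta=P/\sqrt m$. For $n=1,\dots,N$:
>
> 1. Draw $m$ independent paths from $\nu_n$, and compute $\Lambda_n$ on each by (4).
> 2. Compute $\hat\phi^\pm(g)=v_n^\pm(\Lambda_n(g))\pm\eta$, with the empirical law in place of $\mathbb P_n$.
> 3. Move according to (3), with the curves $\hat\phi^\pm$.

**Theorem 5.2.** *Let $\kappa=2\sqrt{r/(P\Gamma)}+3/\sqrt m$. On every instance, Algorithm 2 satisfies*
$$\operatorname{Reg}\le r+3P\Gamma\,\kappa\log(25/\kappa).$$

*Proof.* We first study the exact policy, which uses $\phi_n^\pm=v_n^\pm(\Lambda_n)\pm\eta$. Its width satisfies $w_n\le3P$. Put $\psi(w)=w\log(9P/w)$ and $\Psi(w)=w+\psi(w)$. Both are concave and vanish at zero. The function $\psi$ increases on $[0,3P]$, and $\Psi$ increases on $[0,9P]$. We claim that, almost everywhere,
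$$\phi_n^--\psi(w_n)\le\mu_n\le\phi_n^++\psi(w_n).\tag{13}$$
This is clear for $n=N$. Assume it for $n$, and write $\tilde w=S\phi^+(x)-S\phi^-(x)=\lambda w(X)$. If $\lambda>0$, Lemma 5.2b gives $\phi^+(X)-S\phi^+(x)\le w(X)-\tilde w$. Thus
$$\begin{aligned}\tilde\mu_n(x)&\le(1-\lambda)S\phi^+(x)+\lambda\phi^+(X)+\lambda\psi(w(X))\\&\le S\phi^+(x)+(1-\lambda)\tilde w+\tilde w\log\frac{9P}{w(X)}\\&\le S\phi^+(x)+\psi(\tilde w),\end{aligned}\tag{14}$$
because $1-\lambda\le\log(1/\lambda)$. If $\lambda=0$, the same bound follows from $\tilde\mu_n=p(X)\le S\phi^+(x)$.

For $s\in[0,P]$, put $v=s+P\,\mathbb P_n(\Lambda_{n-1}(x)>s)+\eta$. If $x+\zeta(s)<0$, then $v\ge P+\eta\ge S\phi^+(x)$. Otherwise (4) gives $\phi^+(x+\zeta(v))\le\phi^+(x+\zeta(s))\le v$, and again $S\phi^+(x)\le v$. Taking $\mathbb E_{n-1}$ and then the infimum over $s$ yields
$$\mathbb E_{n-1}S\phi_n^+\le\phi_{n-1}^+.$$
The mirror image is $\mathbb E_{n-1}S\phi_n^-\ge\phi_{n-1}^-$, so $\mathbb E_{n-1}\tilde w\le w_{n-1}$. Jensen's inequality applied to (14) proves the upper half of (13) for $n-1$. The lower half is symmetric.

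Fix a policy $y$, and let $I_n$ be the interval between $X_n(y_{n-1})$ and $y_n$. By (13) and Lemma 5.2a, the $n$-th term of (8) is at most $\int_{I_n}\Psi(w_n)$. Since $\sum_n|I_n|\le\Gamma$, Jensen's inequality gives
$$\mathbb E\sum_n\int_{I_n}\Psi(w_n)\le\Gamma\,\Psi\Big(\frac1\Gamma\,\mathbb E\sum_n\int_{I_n}w_n\Big).\tag{15}$$
For $d>0$, take $s=(p-d)^+$ in the definition of $v_n^-$. Markov's inequality gives $p-\phi^-\le\eta+d+P\,\mathbb E_n(p-\Lambda_n)^+/d$. Optimizing $d$, we get
$$(p-\phi^-)^+\le\eta+2\sqrt{P\,\mathbb E_n(p-\Lambda_n)^+}.$$
This bound and (5), their mirror images, (2) and the Cauchy–Schwarz inequality imply
$$\mathbb E\sum_n\int_{I_n}w_n\le\eta\Gamma+2\sqrt{P\Gamma\operatorname{Reg}(y)}.$$
The exact policy therefore has regret at most $r+\Gamma\Psi(P\kappa)$.

It remains to account for sampling. Put $e=|\hat\phi^+-\phi^+|+|\hat\phi^--\phi^-|$. An empirical distribution function of $m$ independent samples satisfies $\mathbb P(\|\hat F-F\|_\infty>a)\le2\exp(-2ma^2)$ (Massart, 1990). Averaging over the samples thus gives $\mathbb E\,e(g)\le2P\sqrt{\pi/(2m)}\le3\eta$ for each $g$.

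Apply (8) to the exact policy, now with $y$ equal to Algorithm 2. Suppose $y_n\ge X_n(y_{n-1})$. On $I_n$ we have $p\le\hat\phi^+$ by Lemma 5.2a, so (13) gives $p-\mu_n\le e+\Psi(w_n)$. Since $y_n$ balances the empirical losses, (5) and (1) give
$$\int_{I_n}w_n\le\int_{A_n(y_{n-1})}e.$$
The other case is symmetric. By (15), sampling adds at most $\Gamma(3\eta+\Psi(3\eta))\le2\Gamma\Psi(P\kappa)$ to the regret, where we used $\kappa\le5$. Finally, $\Psi(P\kappa)\le P\kappa\log(25/\kappa)$. ∎

Three remarks are in order. First, each step cost in the storage model has at most three slopes. Every scenario curve is then a step function with $O(T)$ pieces, and Algorithm 2 runs in time polynomial in $m$ and $T$, given the samples. Second, the required number of scenarios does not depend on the horizon, the capacity or the dimension of the forecast. No nested simulation is used, although the scenarios must extend to the end of the horizon. Third, only the regret along the optimal policy's own trajectory enters the bounds. Hindsight may be badly misleading at other storage levels.

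## 6 Worst-Case Examples

All examples in this section have deterministic loads and prices, and they work for any efficiencies. Put $\beta=\beta^c\beta^d$ and $\rho=(1+\beta)/(1-\beta)$, so that $\beta(\rho+1)=\rho-1$. Take $B=\gamma^d=\beta^c\gamma^c=1$ and $R_0=0$. A stored unit can be bought at $b_t=P^g_t/\beta^c$ and sold at $s_t=\beta b_t$, so either number specifies the grid price.

Wind and load vanish except in the next-to-last period. In that period, $b=\rho+1$, $(C^P+P^m)/\beta^c=\rho$ and $\beta^cD=3$. The wind $\beta^cE$ equals $0$ (*calm*), $2$ (*normal*) or $4$ (*storm*). In the last period, $s=\rho+2$.

It is optimal to fill the battery in the wind period. Filling costs $\rho+1$ per unit in a calm and $\rho$ in normal wind. In a storm, the contents are sold at $\rho-1$ and replaced for free. Hence a unit carried into that period is worth
$$Z=\rho+1,\quad\rho,\quad\rho-1$$
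in the three cases. In earlier periods all costs are linear and the rate limits do not bind, so optimal values are affine in the level. In our examples, an early purchase at $\rho+1$ or more never helps, nor does an early sale at $\rho-1$ or less. We measure *gain* relative to making no early trades.

**Theorem 6.1.** *For every $q\in(0,1/3]$, there are two five-period instances with $r=q^2$ such that every blind policy has regret at least $q/2$ on one of them. On each instance, a lookup-table policy is optimal.*

*Proof.* Set $b_0=\rho$, $b_1=\rho+q$ and $s_2=\rho-q$, and let period 3 be the wind period. Calm and storm each have probability $q$. At time 1, the operator learns in instance A whether there will be a storm, and in instance B whether there will be a calm. Nothing more is learned before time 3.

The only useful early trades are the three at the stated prices. Hindsight buys at time 0 exactly when there will be a calm, and gains $q$ on average.

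In instance A, the absence of a storm warning gives $\mathbb E[Z\mid\mathcal F_1]=\rho+q/(1-q)>b_1$. An empty battery is then filled, for an expected gain of $q-q(1-q)=q^2$. A battery filled at time 0 is emptied at time 2 after a warning and is otherwise kept full, for a gain of $q-q^2$.

In instance B, an empty battery is filled after a calm warning, for a gain of $q(1-q)$. The absence of a warning gives $\mathbb E[Z\mid\mathcal F_1]=\rho-q/(1-q)<s_2$. A battery filled at time 0 is then emptied, so its gain is $q-q(1-q)$. The best gains are thus as follows.

| Level after period 0 | Instance A | Instance B |
|---|---|---|
| $0$ | $q^2$ | $q-q^2$ |
| $1$ | $q-q^2$ | $q^2$ |

Both instances have $r=q^2$. They also have the same $\nu_0$, so the first decision of a blind policy has the same law in both. Its two gains sum to at most $q$, and its two regrets therefore sum to at least $q$.

For the lookup table, let the lookahead cover all periods and take $\theta_1=\theta_2=1$. Set $\theta_3=0$ in A and $\theta_3=2$ in B. Since $\beta^cf_{0,3}=2$, the lookahead at time 0 sees a calm in A and buys. It sees a storm in B and does not buy. After a warning, its forecast is exact. Without one, $\beta^cf_{1,3}=\beta^cf_{2,3}$ equals $2(1-2q)/(1-q)$ in A and $2/(1-q)$ in B. Both numbers lie in $[1,3]$, so the lookahead values a unit at $\rho$ and does not trade. These are the optimal decisions. ∎

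**Corollary 6.1 (the square-root law).** *For $0<\varepsilon\le1/1080$,*
$$\frac{\sqrt\varepsilon}{22}\le\Phi(\varepsilon)\le4\sqrt\varepsilon+5\varepsilon.$$
*Moreover, the factor $1+4K$ in Theorem 5.1 cannot be replaced by $o(K)$ for any blind policy.*

*Proof.* The upper bound is Corollary 5.1. For the lower bound take $\beta=1/3$, so that $P=12$ and $\Gamma=10$. With $q=\sqrt{120\varepsilon}$, Theorem 6.1 gives $\Phi(\varepsilon)\ge q/240\ge\sqrt\varepsilon/22$. If instead $q=1/k$ for an integer $k\ge3$, all slopes lie on the grid with $K=36k$, and the ratio of regrets is at least $K/72$. ∎

We now turn to the two standard stochastic lookaheads, with $\beta$ fixed.

**Proposition 6.1.** *Among instances with normalized optimal regret at most $\varepsilon$, as $\varepsilon\to0$:*

a) *the frozen-forecast lookahead has worst-case normalized regret bounded away from zero;*

b) *the two-stage lookahead has worst-case normalized regret $\Omega(1/\log(1/\varepsilon))$.*

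*Proof.* In both parts, a storm has probability $2/3$, a calm has probability $1/3$, and $P=(\rho+2)/\beta$.

a) Take $b_0=\rho$ and $s_1=\rho-q$, with $0<q\le1/3$. The wind arrives in period 2 and is announced at time 1. Buying at time 0 and selling after a storm warning has regret $2q/3$. The frozen-forecast program expects no announcement. It values the unit at $\max(\rho-q,\rho-1/3)<\rho$ and does not buy. Since $b_1>\rho+1$, it does not buy at time 1 either, and its regret is $1/3$. Here $\Gamma=8$ and $q$ is arbitrarily small.

b) Take $b_t=\rho-1+2^{t-k}$ for $t=0,\dots,k$. The wind arrives unannounced in period $k+1$. Buying at time 0 has regret $\frac23\,2^{-k}$. After period $t\le k$, the hindsight value of a unit is $\rho-1$ in a storm and $\rho-1+2^{t+1-k}$ in a calm. Its mean is $\rho-1+\frac23\,2^{t-k}<b_t$. The two-stage lookahead therefore postpones the purchase every time, much like the procrastinating agent of Kleinberg and Oren (2014). Its regret is $(2-2^{-k})/3\ge1/3$, while $\Gamma=2(k+3)$. Take $k=\lceil\log_2(1/\varepsilon)\rceil$. ∎

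The lower bound of Theorem 6.1 persists over long horizons. Concatenate independent copies, and choose the type of each by a fair coin. Carrying energy between copies never helps, since it can be sold at $\rho+2$ and bought back at $\rho$. A blind policy's first decision in a copy is independent of that copy's type, so its average regret is at least $q/2$ per copy.

The lower bound also persists under Gaussian revisions with time-dependent variances. Keep periods 0–2, and set $b_3=\rho+1$, $s_4=\rho$, $s_5=\rho+1$ and $Q_t=P^g_t$. Let $E_3,E_4$ be the positive parts of independent Gaussians. Choose their means and positive loads so that $\mathbb P(E_3>D_3)=q$ and $\mathbb P(E_4<D_4)=q/(1-q)$. Reveal one Gaussian at time 1 and the other at time 3.

As the variances grow, each wind surplus is either zero or fills the battery, with probability tending to one. In the limit, a unit entering period 3 is worth $\rho-1$ if period 3 has a surplus, $\rho+1$ if neither period has one, and $\rho$ otherwise. Revealing $E_3$ first reproduces instance A. Revealing $E_4$ first gives best gains of $q(1-3q)/(1-q)$ from level $0$ and zero from level $1$. Costs are bounded, so both instances have $r\le3q^2+o(1)$, while every blind policy has regret at least $q/2-o(1)$ on one of them.

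## 7 Conclusion

For a single storage device, lacking a model of forecast evolution turns a normalized regret of $\varepsilon$ into one of order $\sqrt\varepsilon$ in the worst case. This supports the thesis of Ghadimi and Powell: a tuned deterministic lookahead can beat any given blind policy by an unbounded factor in regret. It also limits that thesis. The constant loss of the frozen-forecast program is avoidable, because balancing has vanishing regret whenever any policy does. We do not claim that lookup tables are near-optimal in general, and we leave open whether the logarithm in Theorem 5.2 can be removed without knowing $\varepsilon$.
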